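\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcounter{thmcount}
\newtheorem{corollary}[thmcount]{Corollary}
\newtheorem{definition}[thmcount]{Definition}
\newtheorem{lemma}[thmcount]{Lemma}
\newtheorem{proposition}[thmcount]{Proposition}
\newtheorem{theorem}[thmcount]{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}
{\nolinebreak\hfill\rule{2mm}{2mm}\end{trivlist}}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Optimality of the Gittins Index Policy for Multi-Armed Bandits with Correlated Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gittins index theorem assumes independent arms. When beliefs are correlated one can still update them jointly and play the arm whose marginal distribution has the largest index. We prove that for Brownian bandits this policy is exactly optimal under many forms of dependence, for any number of arms. For Gaussian beliefs with constant covariance matrix $C$, it is optimal for all prior means if and only if $C_{BB}^{-1}\one\geq0$ for every set $B$ of arms. The same condition is necessary and sufficient for asymptotic optimality in the usual discrete time correlated Normal bandit with weakly informative observations. It holds for hierarchical, conditional autoregressive, Ornstein--Uhlenbeck and negatively correlated priors, however strong the correlation. When each arm is either good or bad, we prove exact optimality at every horizon for exchangeable, negatively dependent and positively correlated Markov priors.
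\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Bayesian multi-armed bandit (MAB) each play of an arm brings both a reward and information about future rewards. If the arms are independent and rewards are discounted geometrically, it is optimal to play an arm of largest Gittins index; see Gittins, Glazebrook and Weber \cite{ggw} and, for diffusions, Karatzas \cite{karatzas} and Mandelbaum \cite{mandelbaum}. In applications independence is often implausible. Neighbouring doses have similar effects, and adverts share features. A play of one arm then changes beliefs about the others, and the index theorem does not apply.

This has been a principal argument for methods which do not use indices. Ryzhov, Powell and Frazier \cite{rpf} developed an online knowledge gradient policy which values what a play reveals about every arm. Edwards, Fearnhead and Glazebrook \cite{efg} compared it with a simpler rule, which updates the joint posterior correctly but chooses by the Gittins indices of the marginals. We call this rule the GI policy. Although it attaches no value to learning about other arms, it was the best policy in their experiments with correlated Normal priors. They left open the question of when non-index methods have any advantage.

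Exact results for dependent arms have needed special structure. Feldman \cite{feldman} and Rodman \cite{rodman} proved the greedy policy optimal when exactly one arm is good; see Presman and Sonin \cite{ps} for related problems in discrete and continuous time. Nash \cite{nash} obtained an index theorem when arms interact through multiplicative factors, and Keller and Oldale \cite{ko} treated a branching model of search. Pandey, Chakrabarti and Agarwal \cite{pca} attach indices to independent clusters, but must solve a dynamic program within each. Arms which depend on one common parameter are studied in \cite{mrt,kenan}. We know of no earlier result which identifies the covariance structures for which marginal indices are optimal.

This paper identifies them for Brownian bandits. The key observation is that the marginal indices, on a suitable scale, form the gradient of a convex function. We build the optimal value from the minimisers of this function over a growing family of simplices. The use of nested solutions of static problems is classical in search theory \cite{stone}. Liang, Mu and Syrgkanis \cite{lms} use it, under related matrix conditions, to learn one linear combination of correlated Gaussian variables. Their optimal allocation is deterministic and sampling earns no rewards, whereas ours must respond to the observations.

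Section \ref{sec:model} describes two classes of correlated MABs, and Section \ref{sec:index} proves an index theorem which covers both. Section \ref{sec:gauss} gives the necessary and sufficient condition for Gaussian beliefs and applies it to the model of \cite{efg}. Section \ref{sec:two} treats arms of two types. Section \ref{sec:conclusion} draws conclusions and notes the limits of the results.

\section{Two classes of correlated multi-armed bandits}
\label{sec:model}

\subsection{Multi-armed bandits in continuous time}

There are $k\geq2$ arms and a discount rate $r>0$. We write $e_a$ for the $a$th unit vector, $\one$ for a vector of ones and $\partial_a$ for $\partial/\partial w_a$. Vector inequalities are componentwise, and $K$ is a constant which may change from line to line. The set up is as follows.

\begin{enumerate}
\item A \emph{policy} is the law of a pair $(N,M)$ of continuous $\mathbb{R}^k$-valued processes started at zero. The time $N_a(t)$ spent on arm $a$ is nondecreasing, and $\sum_aN_a(t)=t$. In the filtration of $(N,M)$, the $M_a$ are martingales with $\langle M_a\rangle=N_a$ and $\langle M_a,M_b\rangle=0$ for $a\neq b$. This is the usual formulation in which effort may be shared between arms.

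\item The \emph{state} is $w(t)=M(t)-\kappa N(t)$, where $\kappa\geq0$ is a constant. Given reward rates $R_a$, the \emph{return} is
\begin{equation}
\label{eq:return}
J=E\sum_a\int_0^\infty re^{-rt}R_a(w(t))\,dN_a(t).
\end{equation}
\end{enumerate}

Dependence enters because $R_a$ is a function of the whole state. We consider two cases.

\textbf{The Gaussian MAB}: Here $\kappa=0$ and $R(w)=\mu+Cw$, where $C$ is symmetric and positive definite. The vector $R(w(t))$ is the posterior mean of the unknown arm means $\theta$, and their posterior covariance is held at $C$. Section \ref{sec:nmab} shows that this is the limit of the usual correlated Normal bandit when observations are weakly informative. It is also an exact filtering model. Let $\theta\sim N(\mu,C)$ initially, and suppose that playing $a$ reveals $\theta_a$ in unit white noise while moving $\theta$ by $Ce_a$ times an independent Brownian motion. The Kalman--Bucy covariance then stays at $C$.

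\textbf{The two-type MAB}: Here $\theta\in\{0,1\}^k$ is fixed and has a joint prior $P$ whose support spans $\mathbb{R}^k$. The cumulative reward $X_a$ from arm $a$ is a Brownian motion with drift $\theta_a$, run on the clock $N_a$. Any other common pair of drifts and noise level reduces to this by a change of units and origin. With $w=X-N/2$, the likelihood ratio of $\theta$ against $0$ is $e^{\theta\cdot w}$. The posterior is therefore
\begin{equation}
P_w(\theta)=\frac{P(\theta)e^{\theta\cdot w}}{Z(w)},\qquad
Z(w)=\sum_\theta P(\theta)e^{\theta\cdot w}.
\end{equation}
Changing measure to $\theta=0$ shows that the Bayes return is exactly Eq.~(\ref{eq:return}), with $M=X$, $\kappa=1/2$ and $R_a=\partial_aZ$.

To control growth, put $\Lambda(w)=1+|w|$ in the Gaussian MAB and $\Lambda=Z$ in the two-type MAB. Then $|R_a|\leq K\Lambda$, and $\Lambda(w+u)\leq K\Lambda(w)$ for bounded $u$. Under every policy $E\Lambda(w(t))\leq K(1+t)$.

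\subsection{The Gittins index policy}

Put
\begin{equation}
\alpha=\sqrt{\kappa^2+2r}-\kappa,\qquad\beta=\sqrt{\kappa^2+2r}+\kappa.
\end{equation}
The generator of the state while $a$ is played is $\mathcal{L}_a=\frac12\partial_a^2-\kappa\partial_a$. We shall use the factorisation
\begin{equation}
\label{eq:factor}
\mathcal{A}_a:=1-\mathcal{L}_a/r=(1-\partial_a/\beta)(1+\partial_a/\alpha).
\end{equation}

Taken alone, a Gaussian arm has a mean which moves as a Brownian motion with volatility $C_{aa}$. Its Gittins index is $R_a(w)+C_{aa}/\alpha$. The index of a two-type arm is a strictly increasing function, the same for all arms, of $\pi_a=P_w(\theta_a=1)=R_a/Z$. See \cite{karatzas} for these facts, which serve only to justify the name of the policy. Define the \emph{potential}
\begin{equation}
G(w)=
\begin{cases}
\sum_a(\mu_a+C_{aa}/\alpha)w_a+\frac12w^TCw&\text{in the Gaussian MAB},\\
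(\beta/\alpha)Z(w)&\text{in the two-type MAB},
\end{cases}
\end{equation}
and write $G_a=\partial_aG$. In both cases the $G_a$ rank the arms in the order of their indices, the Hessian $H$ of $G$ is positive definite, and
\begin{equation}
\label{eq:reward}
R_a=(1-\partial_a/\beta)G_a.
\end{equation}
In the two-type case this identity uses $\partial_a^2Z=\partial_aZ$ and $\beta=\alpha+1$.

\begin{definition}
The leaders at $w$ are the arms which maximise $G_a(w)$. A GI policy is one which plays only leaders, that is, one for which
\[
D:=E\sum_a\int_0^\infty e^{-t}\min\Big\{1,\max_bG_b(w(t))-G_a(w(t))\Big\}\,dN_a(t)=0.
\]
\end{definition}

A \emph{$\delta$-step policy} plays a single arm on each interval $[j\delta,(j+1)\delta)$, chosen using its earlier choices and the states at times $0,\delta,\ldots,j\delta$.

\begin{lemma}
\label{lem:compact}
The set of policies is compact under weak convergence, and $J$ and $D$ are continuous on it. GI policies exist.
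\end{lemma}
\begin{proof}
Under every policy each $N_a$ is $1$-Lipschitz, $E|M(t)-M(u)|^4\leq K|t-u|^2$, and $Ee^{c\cdot M(t)}\leq e^{|c|^2t/2}$ for $c\in\mathbb{R}^k$. This gives tightness. It also gives the uniform integrability needed for $M_a$ and $M_aM_b-1_{\{a=b\}}N_a$ to remain martingales in the limit.

Over a bounded time interval, the integrals in $J$ and $D$ are continuous, uniformly integrable functions of the path. Their tails have uniformly small expectations, so $J$ and $D$ are continuous. Finally, take $\delta$-step policies which choose a leader at each step. By tightness $D\to0$ as $\delta\to0$, so any limit point is a GI policy.
\end{proof}

\subsection{Minimum variance weights}
\label{sec:weights}

A vector supported on a set $B$ of arms is a \emph{weight vector} on $B$ if its entries sum to one, and a \emph{contrast} on $B$ if they sum to zero. Negative entries are allowed.

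Fix a state, let $B$ be its set of leaders and let $a$ be any arm. In the inner product $x^THy$, let $q$ be the weight vector on $B$ of least norm, and let $g$ be the projection of $e_a$ onto the contrasts on $B$. Since $q$ is orthogonal to these contrasts, $h=q+g$ is the weight vector on $B$ nearest to $e_a$.

These vectors have a statistical meaning. Among weight vectors $x$ on $B$, the vector $q$ minimises the posterior variance of $x\cdot\theta$, and $h$ minimises that of $\theta_a-x\cdot\theta$. In the Gaussian MAB this holds because $H=C$. In the two-type MAB it holds because $H=G\,E_w[\theta\theta^T]$ and all leaders have the same posterior mean.

\begin{definition}
\label{def:regular}
The MAB is regular if, in every state $w\in\mathbb{R}^k$,
\begin{enumerate}
\item[(a)] $q\geq0$, and
\item[(b)] $\Cov(\theta_a,h\cdot\theta)\leq\Var(\theta_a)$ for every arm $a$.
\end{enumerate}
\end{definition}

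\section{The index theorem}
\label{sec:index}

\subsection{Conditions for the optimality of the GI policy}

For $s\geq0$, let $z(s,w)$ be the unique minimiser of $G(z)$ subject to $z\leq w$ and $\sum_a(w_a-z_a)=s$. Define
\begin{equation}
\ell(s,w)=\max_bG_b(z(s,w)),\qquad p_a(s,w)=\ell(s,w)-G_a(z(s,w))\geq0,
\end{equation}
and
\begin{equation}
\label{eq:phi}
\Phi(w)=\int_0^\infty\alpha e^{-\alpha s}\ell(s,w)\,ds.
\end{equation}
Informally, a GI policy stays with an arm while its coordinate is above its previous low. The vector of running minima then descends along the path $z(\cdot,w)$, and a total descent of $s$ is discounted by $e^{-\alpha s}$. The proof does not rely on this picture.

\begin{theorem}
\label{thm:index}
In a regular MAB, a policy is optimal if and only if it is a GI policy. The optimal return is $\Phi(0)$.
\end{theorem}

The proof uses three lemmas, of which the first two assume regularity.

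\begin{lemma}
\label{lem:path}
If $a$ is a leader at $w$ then $p_a(s,w)=0$ for all $s\geq0$. The function $z$ is locally Lipschitz in $(s,w)$.
\end{lemma}
\begin{proof}
By convexity, a feasible $z$ is the minimiser if and only if every arm with $z_a<w_a$ is a leader at $z$. Let $B$ be the set of leaders at $w$. Starting from $w$, solve $dz/ds=-q(z)$, where $q(z)$ is the weight vector on $B$ of least $H(z)$-norm. This vector is smooth in $z$, and $H(z)q(z)$ is constant on $B$. Hence the values $G_b(z)$, $b\in B$, remain equal.

Until another arm reaches their common value, $B$ is the set of leaders, so $q(z)\geq0$ by condition (a). The solution therefore has unit speed in the $\ell^1$ norm and satisfies the characterisation of the minimiser. When other arms reach the common value, restart with the enlarged set. This happens at most $k-1$ times. We have constructed $z(s,w)$ for all $s$. It is Lipschitz in $s$, and no arm ever ceases to be a leader.

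Now fix $s$ and put $z=z(s,w)$, $z'=z(s,w')$, $y=w-z$ and $y'=w'-z'$. The characterisation gives $\nabla G(z)\cdot(y'-y)\leq0$ and $\nabla G(z')\cdot(y-y')\leq0$. Adding these yields
\[
(\nabla G(z)-\nabla G(z'))\cdot(z-z')\leq(\nabla G(z)-\nabla G(z'))\cdot(w-w').
\]
On bounded sets $G$ is strongly convex and $\nabla G$ is Lipschitz. Thus $|z-z'|\leq K|w-w'|$ locally.
\end{proof}

\begin{lemma}
\label{lem:gap}
The function $U(s,w)=G(z(s,w))$ satisfies $\partial_sU=-\ell$ and $\partial_aU=G_a(z)$. For almost every $(s,w)$,
\begin{equation}
\label{eq:gap}
\partial_ap_a\leq2\kappa p_a\qquad\text{and}\qquad|\partial_ap_a|\leq K\Lambda(w).
\end{equation}
\end{lemma}
\begin{proof}
By Rademacher's theorem, $z$ and $\ell$ are differentiable almost everywhere. Fix such a point with $s>0$ and put $y=w-z$. Let $B,H,q,g,h$ be those of the state $z$.

For $b\notin B$, the function $y_b$ vanishes near the point. So $\partial_ay$ is a contrast on $B$ and $\partial_sy$ is a weight vector on $B$. Since $\nabla G(z)$ equals $\ell$ on $B$, the chain rule gives the stated derivatives of $U$. They hold everywhere because $U$ is locally Lipschitz and the expressions obtained are continuous.

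For $b\in B$, the nonnegative function $p_b$ vanishes at the point, and hence so does its derivative. That is,
\[
[H(e_a-\partial_ay)]_b=\partial_a\ell,\qquad b\in B.
\]
Thus $e_a-\partial_ay$ is orthogonal to all contrasts on $B$, which means that $\partial_ay=g$. Multiplying by $q_b$ and summing gives $\partial_a\ell=q^TH(e_a-g)=q^THe_a$. Therefore
\begin{equation}
\label{eq:dp}
\partial_ap_a=q^THe_a-e_a^TH(e_a-g)=h^THe_a-H_{aa}.
\end{equation}

In the Gaussian MAB this is nonpositive by condition (b). In the two-type MAB write $\pi^*=\max_b\pi_b$, with probabilities evaluated at $z$. Condition (b) and $\Var(\theta_a)=\pi_a(1-\pi_a)$ give
\[
\frac{\partial_ap_a}{G(z)}=\Cov(\theta_a,h\cdot\theta)+\pi_a\pi^*-\pi_a
\leq\pi_a(\pi^*-\pi_a)\leq\pi^*-\pi_a=\frac{p_a}{G(z)}.
\]

Finally, $0\leq g^THe_a\leq H_{aa}$ and $|q^THe_a|\leq\max_bH_{bb}$, so Eq.~(\ref{eq:dp}) gives $|\partial_ap_a|\leq2\max_bH_{bb}$. This bound is constant in the Gaussian MAB. In the two-type MAB it is at most $2G(z)\leq2G(w)$.
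\end{proof}

The function $\Phi$ need not be twice differentiable, so we smooth it before using It\^o's formula. Let $\eta$ be any smooth probability density with compact support. For $0<\epsilon\leq1$ write $F^\epsilon(w)=\int F(w+\epsilon u)\eta(u)\,du$.

\begin{lemma}
\label{lem:ito}
If $F$ is continuous and $|F|\leq K\Lambda$, then under every policy
\begin{equation}
F^\epsilon(0)=E\sum_a\int_0^\infty re^{-rt}\mathcal{A}_aF^\epsilon(w(t))\,dN_a(t).
\end{equation}
If also $\mathcal{A}_aF\geq R_a$ in the sense of distributions for every $a$, then $J\leq F(0)$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $e^{-rt}F^\epsilon(w(t))$, using $dt=\sum_adN_a$. The function $F^\epsilon$ and its derivatives are bounded by multiples of $\Lambda$. Hence the stochastic integrals are martingales and $e^{-rt}EF^\epsilon(w(t))\to0$. For the second claim, use $\mathcal{A}_aF^\epsilon\geq R_a^\epsilon$ and let $\epsilon\to0$ by dominated convergence.
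\end{proof}

We can now prove Theorem \ref{thm:index}.

\begin{proof}
The functions $\ell$, $p_a$ and $\partial_ap_a$ are bounded in absolute value by $K(1+s)\Lambda(w)$. This gives $|\Phi|\leq K\Lambda$ and justifies the operations on integrals below. By Lemma \ref{lem:gap} and integration by parts,
\[
\Phi(w)=\alpha G(w)-\alpha^2\int_0^\infty e^{-\alpha s}U(s,w)\,ds.
\]
Differentiate this, divide by $\alpha$ and add Eq.~(\ref{eq:phi}) to obtain
\[
(1+\partial_a/\alpha)\Phi=G_a+\Delta_a,\qquad
\Delta_a(w):=\int_0^\infty\alpha e^{-\alpha s}p_a(s,w)\,ds.
\]
By Eqs.~(\ref{eq:factor}) and (\ref{eq:reward}) we then have, in the sense of distributions,
\begin{equation}
\label{eq:slack}
\mathcal{A}_a\Phi=R_a+S_a,\qquad
S_a:=\int_0^\infty\alpha e^{-\alpha s}\big(p_a-\partial_ap_a/\beta\big)\,ds.
\end{equation}
Lemma \ref{lem:ito} now gives, for every policy,
\begin{equation}
\label{eq:loss}
\Phi(0)-J=\lim_{\epsilon\to0}E\sum_a\int_0^\infty re^{-rt}S_a^\epsilon(w(t))\,dN_a(t).
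\end{equation}

Since $\beta-2\kappa=\alpha$, Eq.~(\ref{eq:gap}) implies $S_a\geq(\alpha/\beta)\Delta_a\geq0$ almost everywhere. The function $\Delta_a$ is continuous, and is positive wherever $a$ is not a leader. Hence $J\leq\Phi(0)$, with strict inequality unless the policy is a GI policy.

Now take a GI policy, which exists by Lemma \ref{lem:compact}. By Lemma \ref{lem:path}, $S_a$ vanishes on the open set $O_a$ where $a$ is the only leader. It remains to deal with ties. For $b\neq a$, the continuous semimartingale $Y=G_a(w)-G_b(w)$ satisfies
\[
d\langle Y\rangle\geq(H_{aa}-H_{ab})^2\,dN_a,\qquad\int_0^\infty1_{\{Y=0\}}\,d\langle Y\rangle=0,
\]
the second relation being a consequence of the occupation time formula. So almost surely, for $dN_a$-almost every $t$, arm $a$ is a leader and any other leader $b$ has $H_{ab}=H_{aa}$. Positive definiteness then forces $H_{bb}>H_{aa}$.

In the two-type MAB this is impossible, because leaders have $H_{aa}=G_a=G_b=H_{bb}$. In the Gaussian MAB choose $\eta$ with support in the open set
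\[
\{u:(Cu)_i>(Cu)_j\text{ whenever }C_{ii}<C_{jj}\},
\]
which is nonempty since $C$ is invertible. In both cases, at the times in question, $w(t)+\epsilon u\in O_a$ for all $u$ in the support of $\eta$ once $\epsilon$ is small. Thus $S_a^\epsilon(w(t))\to0$. As $|S_a^\epsilon|\leq K\Lambda$, dominated convergence in Eq.~(\ref{eq:loss}) gives $J=\Phi(0)$.
\end{proof}

\subsection{Finite horizons}

In the two-type MAB, and in the Gaussian MAB with equal variances, the leaders are the arms of highest posterior mean whatever the value of $r$. Geometric discounting is then unnecessary.

\begin{proposition}
\label{prop:finite}
Consider a regular two-type MAB, or a regular Gaussian MAB with $C_{aa}=v$ for all $a$. Every GI policy maximises
\[
J_T=E\sum_a\int_0^TR_a(w(t))\,dN_a(t)
\]
for all $T>0$ simultaneously.
\end{proposition}
\begin{proof}
Put $v=0$ in the two-type case. The minimiser $z$ does not depend on $r$. Nor, therefore, do $\hat\ell=\max_bR_b(z)$ and $\hat p_a=\hat\ell-R_a(z)$. We have $\alpha\ell=\beta\hat\ell+v$ and $\alpha p_a=\beta\hat p_a$.

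Let $W$ be a standard Brownian motion and put $L_t=\max_{u\leq t}(W_u+\kappa u)$, so that $\int_0^\infty re^{-rt}\Pr(L_t>s)\,dt=e^{-\alpha s}$. Define
\begin{align*}
\phi(t,w)&=E\Big[\hat\ell(L_t,w)+\int_0^{L_t}\big(2\kappa\hat\ell(s,w)+v\big)\,ds\Big],\\
\sigma_a(t,w)&=E\Big[\hat p_a(L_t,w)+\int_0^{L_t}\big(2\kappa\hat p_a-\partial_a\hat p_a\big)(s,w)\,ds\Big].
\end{align*}
By Eq.~(\ref{eq:gap}), $\sigma_a\geq0$ for almost every $w$. Since $\beta=\alpha+2\kappa$, for every $r>0$ we have
\[
\Phi=\int_0^\infty re^{-rt}\phi\,dt,\qquad S_a=\int_0^\infty re^{-rt}\sigma_a\,dt.
\]

Put $\Psi(t,w)=\int_0^t\phi(u,w)\,du$ and smooth in $w$. Then
\[
\partial_t\Psi^\epsilon-\mathcal{L}_a\Psi^\epsilon=R_a^\epsilon+\sigma_a^\epsilon,
\]
because both sides are continuous in $t$ and, by Eq.~(\ref{eq:slack}), have the same Laplace transform. Applying It\^o's formula to $\Psi^\epsilon(T-t,w(t))$ and letting $\epsilon\to0$ gives $J_T\leq\Psi(T,0)$ for every policy. For a GI policy, Theorem \ref{thm:index} shows that these two continuous functions of $T$ have the same Laplace transform. They are therefore equal.
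\end{proof}

\section{The Gaussian MAB}
\label{sec:gauss}

\subsection{A necessary and sufficient condition}

\begin{definition}
The matrix $C$ has the equilibrium property if $C_{BB}^{-1}\one\geq0$ for every nonempty set $B$ of arms, where $C_{BB}$ is the principal submatrix on $B$.
\end{definition}

Equivalently, the minimum variance weights on every set of arms are nonnegative. The name comes from potential theory, where $C_{BB}^{-1}\one$ is the equilibrium charge on $B$; see \cite{dms}.

\begin{theorem}
\label{thm:gauss}
For any $r>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $C$ has the equilibrium property.
\item[(ii)] For every $\mu$, the optimal policies are exactly the GI policies.
\item[(iii)] For every $\mu$, some GI policy is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Condition (a) of Definition \ref{def:regular} is immediate, as is (b) for $a\in B$. For $a\notin B$ put $d=e_a-h$. Both $q$ and $d$ are $C$-orthogonal to the contrasts on $B$, and these contrasts together with $d$ span the contrasts on $B\cup\{a\}$. The minimum variance weight vector on $B\cup\{a\}$ is therefore $q+td$, where $t=-q^TCd/d^TCd$. Its entries are nonnegative and its $a$th entry is $t$, so $t\leq1$. Since $e_a=d+q+g$, we obtain
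\[
e_a^TCd=(1-t)\,d^TCd\geq0,
\]
which is (b). Theorem \ref{thm:index} gives (ii), and (ii) implies (iii) by Lemma \ref{lem:compact}.

Now assume (iii) and let $V(\mu)$ be the optimal return. The return of a fixed policy is affine in $\mu$, with a probability vector as its gradient. So $V$ is convex and nondecreasing, $V(\mu+c\one)=V(\mu)+c$, and $0\leq V(\mu)-\max_a\mu_a\leq K$. Put
\[
f_a(u)=V(\mu+uCe_a)-\mu_a-uC_{aa}.
\]
Starting from means $\mu+uCe_a$, one may play $a$ until its coordinate has moved by $\pm\epsilon$ and then continue optimally. The mean of arm $a$ is a martingale, and each exit has discounted probability $1/(2\cosh\alpha\epsilon)$. Hence
\begin{equation}
\label{eq:cosh}
2\cosh(\alpha\epsilon)f_a(u)\geq f_a(u+\epsilon)+f_a(u-\epsilon).
\end{equation}
Equality holds if $a$ is the only leader on this whole segment, since the optimal GI policy then begins in just this way.

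Fix $B$, and let $\bar V(\mu)$ be the decreasing limit of $V$ as the means outside $B$ tend to $-\infty$. As a function on $\mathbb{R}^B$ it inherits the listed properties of $V$. From now on define $f_a$, for $a\in B$, using $\bar V$. Eq.~(\ref{eq:cosh}) still holds, with equality if $a$ has strictly the largest index in $B$ on the segment.

By Eq.~(\ref{eq:cosh}), the second differences of the convex function $f_a$ are $O(\epsilon^2)$, so it is differentiable. The columns of $C_{BB}$ form a basis, and so the convex function $\bar V$ is continuously differentiable. Its gradient is a probability vector on $B$.

Choose $\mu$ so that all arms in $B$ have the same index $\nu$, and put $x=\nabla\bar V(\mu)$. We claim that for $a\in B$,
\begin{equation}
\label{eq:tie}
C_{ab}\leq C_{aa}\text{ for all }b\in B\quad\Longrightarrow\quad(C_{BB}x)_a=\alpha\big(\nu-\bar V(\mu)\big).
\end{equation}
To see this, increase $\mu_a$ slightly. Then $a$ has strictly the largest index in $B$ for all $u\geq0$. Equality in Eq.~(\ref{eq:cosh}) gives $f_a''=\alpha^2f_a$ on $(0,\infty)$, in the sense of distributions and hence classically. As $f_a$ grows at most linearly, it is a multiple of $e^{-\alpha u}$ there, and $f_a'(0)=-\alpha f_a(0)$. Letting the increase tend to zero gives
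\[
(C_{BB}x)_a-C_{aa}=-\alpha\big(\bar V(\mu)-\mu_a\big),
\]
which proves the claim.

Suppose that $C_{ab}>C_{bb}$ for some pair of arms, and take $B=\{a,b\}$. Positive definiteness gives $C_{aa}>C_{ab}$. Eq.~(\ref{eq:tie}) then yields the contradiction
\[
C_{ab}\leq(C_{BB}x)_a=\alpha\big(\nu-\bar V(\mu)\big)\leq\alpha(\nu-\mu_b)=C_{bb}.
\]
So the hypothesis of Eq.~(\ref{eq:tie}) always holds. For any $B$ we therefore have $C_{BB}x=c\one$, where $c=x^TC_{BB}x>0$. Thus $C_{BB}^{-1}\one=x/c\geq0$, which is (i).
\end{proof}

\subsection{Examples}
\label{sec:examples}

We check the equilibrium property by a classical argument. Say that $C$ satisfies the \emph{maximum principle} if, whenever $y\geq0$ is nonzero and $Cy$ equals a constant $c>0$ on the support $S$ of $y$, we have $Cy\leq c\one$. This implies the equilibrium property. Indeed, let $y$ minimise $y^TCy$ over probability vectors on $B$, with minimum $c$. Then $Cy=c$ on $S$ and $Cy\geq c$ on $B$. The maximum principle gives $Cy=c$ on $B$, so $C_{BB}^{-1}\one=y/c\geq0$.

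Throughout, $C$ is positive definite. The matrix facts in the first four examples are known; see \cite{dms} and, for convex functions, Alfonsi, Schied and Slynko \cite{ass}.

\textbf{Negative correlation}: Suppose that $C_{ab}\leq0$ for $a\neq b$. Then $Cy\leq0$ off $S$, and the maximum principle holds.

\textbf{Hierarchical priors}: Let $\theta_a$ be a sum of independent effects, one for each cluster containing $a$, where any two clusters are nested or disjoint. If no cluster containing $a$ meets $S$, then $(Cy)_a=0$. Otherwise take $b\in S$ in the smallest such cluster. Then $C_{aj}\leq C_{bj}$ for all $j\in S$, and so $(Cy)_a\leq(Cy)_b=c$.

\textbf{Conditional autoregressions}: Let $Q=C^{-1}$ have nonpositive off-diagonal entries and nonnegative row sums, as for a graph Laplacian plus a positive diagonal matrix. The vector $u=c\one-Cy$ vanishes on $S$ and satisfies $Qu\geq0$ off $S$. Principal submatrices of $Q$ have nonnegative inverses, so $u\geq0$.

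\textbf{Convex covariance functions}: Let $C_{ab}=\varphi(|t_a-t_b|)$, where the $t_a$ are real and $\varphi$ is convex and nonincreasing on $[0,\infty)$. The function $t\mapsto\sum_by_b\varphi(|t-t_b|)$ is convex between consecutive points $t_b$, $b\in S$, and does not increase on moving outwards from the extreme ones. It is therefore at most $c$. This covers the Ornstein--Uhlenbeck covariance $e^{-\lambda|t_a-t_b|}$ for every $\lambda>0$.

The covariance used in the experiments of \cite{efg} has a sharp threshold.

\begin{corollary}
\label{cor:power}
Let $k\geq3$ and $C_{ab}=e^{-\lambda(a-b)^2}$. GI policies are optimal for every $\mu$ if and only if $\lambda\geq\lambda^*=0.6093\ldots$, where $e^{-\lambda^*}$ is the real root of $\rho+\rho^2+\rho^3=1$.
\end{corollary}
\begin{proof}
Put $\rho=e^{-\lambda}$. The quantity $1-2\rho+\rho^4=(1-\rho)(1-\rho-\rho^2-\rho^3)$ is nonnegative exactly when $\lambda\geq\lambda^*$. If $B$ consists of three consecutive arms, the middle entry of $C_{BB}^{-1}\one$ is $(1-2\rho+\rho^4)/(1-\rho^2)^2$. This proves necessity.

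If $\lambda\geq\lambda^*$, the sequence $\rho^{j^2}$, $j\geq0$, is convex. Its second difference at $j=1$ is $1-2\rho+\rho^4$, and at $j\geq2$ it is at least $\rho^{(j-1)^2}(1-2\rho^3)>0$. Apply the preceding example to its linear interpolant.
\end{proof}

\subsection{The correlated Normal MAB}
\label{sec:nmab}

We now turn to the discrete time model of \cite{rpf,efg}. The vector $\theta$ is fixed and has a Normal prior with covariance $C$. A pull of arm $a$ yields a $N(\theta_a,1/\tau)$ reward, and the discount factor is $\gamma=e^{-\delta}$. The GI policy updates the joint posterior and pulls an arm whose marginal has the largest discrete time Gittins index.

We consider any sequence of parameters with
\begin{equation}
\label{eq:regime}
\delta\to0,\qquad\tau/\delta\to0.
\end{equation}
Posterior means move by order $\sqrt{\tau/\delta}$ over the effective horizon, so we take the prior mean to be $\sqrt{\tau/\delta}\,\mu$. Let $J^*_{\delta,\tau}(\mu)$ and $J^{GI}_{\delta,\tau}(\mu)$ be the optimal and GI Bayes returns, each multiplied by $(1-\gamma)\sqrt{\delta/\tau}$. Let $V(\mu)$ be the optimal return of the Gaussian MAB with $r=1$.

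\begin{theorem}
\label{thm:nmab}
Under Eq.~(\ref{eq:regime}), $J^*_{\delta,\tau}(\mu)\to V(\mu)$. Moreover, $J^{GI}_{\delta,\tau}(\mu)\to V(\mu)$ for every $\mu$ if and only if $C$ has the equilibrium property.
\end{theorem}
\begin{proof}
After $j$ pulls, let $C_j$ be the posterior covariance and let $m_j$ be the posterior mean multiplied by $\sqrt{\delta/\tau}$. If $a$ is pulled next then
\[
m_{j+1}=m_j+\frac{\sqrt\delta\,\xi_{j+1}C_je_a}{\sqrt{1+\tau(C_j)_{aa}}},\qquad
C_{j+1}=C_j-\frac{\tau C_je_ae_a^TC_j}{1+\tau(C_j)_{aa}},
\]
where the innovations $\xi_j$ are independent standard Normals. Regard $\sqrt\delta\,\xi_{j+1}$ as the increment of $w_a$ over $[j\delta,(j+1)\delta]$. This identifies discrete time policies with $\delta$-step policies. Since $\|C_j-C\|\leq K\tau j$, orthogonality of martingale increments gives
\begin{equation}
\label{eq:couple}
E|m_j-R(w(j\delta))|^2\leq K(\tau/\delta)^2(j\delta)^3.
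\end{equation}
If $a_j$ is the arm chosen after $j$ pulls, the scaled Bayes return is $(1-\gamma)\sum_j\gamma^jE(m_j)_{a_j}$. The return of the $\delta$-step policy is the same expression with $R(w(j\delta))$ in place of $m_j$. The two therefore differ by $O(\tau/\delta)$, uniformly over policies.

Let $V_\delta\leq V$ be the best return from $\delta$-step policies. It is $1$-Lipschitz in the maximum norm, is at least $\max_a\mu_a$, and satisfies
\[
V_\delta(\mu)\geq(1-\gamma)\mu_a+\gamma EV_\delta(\mu+\sqrt\delta\,\xi_1Ce_a).
\]
Let $V_0$ be any locally uniform subsequential limit. Integrate the inequality against a nonnegative test function, divide by $\delta$ and pass to the limit. This shows that $F(w)=V_0(\mu+Cw)$ satisfies $\mathcal{A}_aF\geq R_a$ in the sense of distributions. Lemma \ref{lem:ito} gives $V_0\geq V$. Hence $V_\delta\to V$, which proves the first claim.

We next show that the scaled learning bonus $l$ (index minus mean) of an arm with marginal variance $v$ tends to $v/\sqrt2$, locally uniformly in $v>0$. This limit is familiar from the diffusion approximation of \cite{bl}. If only this arm is pulled, the change $Y_j$ in its scaled mean has independent centred Normal increments. Their variances are $\delta v_j^2/(1+\tau v_j)\leq\delta v^2$, where $v_j=(1/v+j\tau)^{-1}$. By the definition of the index and optional stopping,
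\[
l=\sup_{\zeta\geq1}\frac{E\sum_{j<\zeta}\gamma^jY_j}{E\sum_{j<\zeta}\gamma^j}
=\sup_{\zeta\geq1}\frac{E[-\gamma^\zeta Y_\zeta]}{E[1-\gamma^\zeta]},
\]
where $\zeta$ ranges over stopping times and discounted terms vanish on $\{\zeta=\infty\}$. The process $\gamma^j\exp(-\sqrt2Y_j/v)$ is a supermartingale. So $E[\gamma^\zeta(1-\sqrt2Y_\zeta/v)]\leq1$, and $l\leq v/\sqrt2$.

For the reverse bound, let $\zeta$ be the first $j$ with $Y_j\leq-c$, where $c>0$. On the time scale $j\delta$, the process $Y$ converges to a Brownian motion with volatility $v$, so $E\gamma^\zeta\to e^{-\sqrt2c/v}$. Thus $\liminf l\geq c/(e^{\sqrt2c/v}-1)$, which tends to $v/\sqrt2$ as $c\to0$. The argument applies equally along any convergent sequence of variances, which gives the local uniformity.

Together with Eq.~(\ref{eq:couple}), this shows that the scaled index of each arm $a$ differs from $G_a(w(j\delta))$ by a term tending to zero in probability, uniformly for bounded $j\delta$. By tightness, $D\to0$ for the discrete time GI policies. By Lemma \ref{lem:compact}, every subsequence has a further subsequence converging to a GI policy of the Gaussian MAB, and the returns converge too. If $C$ has the equilibrium property, Theorem \ref{thm:gauss} shows that every such limit earns $V(\mu)$. Otherwise it supplies a $\mu$ for which none does.
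\end{proof}

The value is especially simple when, as in \cite{efg}, the prior means are zero and the variances are one. If $C$ has the equilibrium property then all arms are leaders along the whole path, and $\ell(s,0)=1/\alpha-s/(\one^TC^{-1}\one)$. Under Eq.~(\ref{eq:regime}), the unscaled optimal and GI returns are both asymptotic to
\begin{equation}
\Big(1-\frac{1}{\one^TC^{-1}\one}\Big)\sqrt{\frac{\tau}{2(1-\gamma)^3}}.
\end{equation}
Thus $\one^TC^{-1}\one$ acts as an effective number of independent arms.

\section{The two-type MAB}
\label{sec:two}

In the two-type MAB no limit is involved, and the GI policy plays an arm which is most likely to be good. For independent arms in discrete time, Banks and Sundaram \cite{bs} showed this rule to be optimal under geometric discounting. The second class below contains both their priors and those of Feldman and Rodman. It also contains all strongly Rayleigh priors \cite{bbl}, such as determinantal priors and independent arms conditioned on the number which are good.

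\begin{theorem}
\label{thm:two}
Suppose that the prior satisfies one of the following.
\begin{enumerate}
\item[(i)] It is exchangeable.
\item[(ii)] It is negatively dependent, in that $\Cov(\theta_a,\theta_b)\leq0$ for $a\neq b$ under every posterior $P_w$.
\item[(iii)] It has full support, and $\theta_1,\ldots,\theta_k$ is a Markov chain, not necessarily homogeneous, with positively correlated neighbours.
\end{enumerate}
Then every GI policy is Bayes optimal for every discount rate and for every finite horizon.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:index} and Proposition \ref{prop:finite}, it suffices to check regularity. Fix $w$ and use the notation of Section \ref{sec:weights}. For binary variables, $\Cov(\theta_a,\theta_b)$ is $\Var(\theta_a)$ times a difference of conditional probabilities, and so is at most $\Var(\theta_a)$. Hence condition (b) holds whenever $h\geq0$. In particular it holds for $a\in B$, and we may assume that $a\notin B$.

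In case (i), for distinct arms $i$ and $j$ the difference $R_i-R_j$ is a positive multiple of $e^{w_i}-e^{w_j}$. So all leaders have the same coordinate, and $P_w$ is invariant under permutations of $B$. By uniqueness, $q$ and $h$ are both uniform on $B$.

In case (ii), let $|q|$ be the vector of absolute values of the entries of $q$. Then $\Var(|q|\cdot\theta)\leq\Var(q\cdot\theta)$. Normalising $|q|$ to have sum one cannot increase this variance, so $q\geq0$ by uniqueness. It follows that $\Cov(\theta_a,q\cdot\theta)\leq0$. Contrasts of the leaders have mean zero, and $g\cdot\theta$ is the projection of $\theta_a$ onto them. Hence $\Cov(\theta_a,g\cdot\theta)\leq\Var(\theta_a)$. Adding the two inequalities gives (b).

In case (iii), $P_w$ is again a Markov chain. The odds ratio of each neighbouring pair is unchanged, so neighbours remain positively correlated. Conditional expectations given one binary variable are affine, so correlations multiply along the chain. They therefore equal $e^{-|t_i-t_j|}$ for some $t_1<\cdots<t_k$. The leaders have equal variances, and (a) follows from the Ornstein--Uhlenbeck example of Section \ref{sec:examples}.

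For (b), let $x$ be the vector of linear regression coefficients of $\theta_a$ on the leaders. With these correlations, only the nearest leader on each side has a nonzero coefficient. If these two have correlations $\rho_-$ and $\rho_+$ with $\theta_a$, their standardised coefficients are $\rho_\pm(1-\rho_\mp^2)/(1-\rho_-^2\rho_+^2)$, where a missing neighbour is given correlation zero. So $x\geq0$. Put $c=\one^Tx$. Then $h=x+(1-c)q$, because this is a weight vector whose residual is uncorrelated with every contrast on $B$. If $c\leq1$ then $h\geq0$. If $c>1$ then, as all covariances are nonnegative,
\[
\Cov(\theta_a,h\cdot\theta)\leq\Cov(\theta_a,x\cdot\theta)\leq\Var(\theta_a).
\]
Thus (b) holds in either event.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For Brownian bandits the index theorem extends well beyond independent arms. Under many standard priors it is exactly optimal to use the correlation when updating beliefs and to ignore it when choosing an arm. For Gaussian beliefs with constant covariance, the equilibrium property marks the boundary. It restricts the shape of the dependence rather than its strength: the covariance $e^{-\lambda|a-b|}$ always has it, while $e^{-\lambda(a-b)^2}$ loses it below $\lambda^*$.

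These results give a theoretical counterpart to the numerical finding of \cite{efg}. Those experiments used $\tau=1$ and lie outside the regime of Eq.~(\ref{eq:regime}), and we do not claim exact optimality in discrete time for fixed $\tau$. For the two-type MAB we have shown only that regularity is sufficient. It remains open to find the optimal policy, and the size of its advantage, when the equilibrium property fails.

\end{document}
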